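# Epistemic Uncertainty Sets the Sample Complexity of $k$th-Order Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahdritz, Gollakota, Gopalan, Peale and Wieder showed that $k$th-order calibration over $\ell$ classes can be achieved to error $\epsilon$ from $O(\ell^k/\epsilon^2)$ snapshots per level set, where a snapshot consists of $k$ independent labels of one instance. They asked whether the dependence on $\ell$ and $k$ can be reduced. We determine how far it can. For fixed $k$ and small $\epsilon$, their bound is optimal in the worst case. However, the worst case requires a level set with very large epistemic uncertainty. If the epistemic uncertainty is at most $I$ and the label space is large, then $\ell\cdot\exp((1+o(1))\,kI/(2\epsilon))$ snapshots are necessary and sufficient as $k$ and $I/\epsilon$ grow. For fixed $k$ we also find the rate up to constant factors. If every label distribution in the level set is at most $K$ times a common unknown distribution, the sample complexity is $\Theta_k(\min\{\ell^k/\epsilon^2,\ \ell K^{k-1}\ln K/\epsilon^4\})$. Neither result restricts the number of mixture components or their rank.

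## 1 Introduction

Higher-order calibration [AGG+24] gives a frequentist meaning to a model's estimates of aleatoric and epistemic uncertainty. Its observable form is $k$th-order calibration: on each level set, the model must correctly predict the joint distribution of $k$ independent labels of one instance. Ahdritz et al. achieve this by collecting such $k$-snapshots and predicting their empirical distribution. Their bound on the number of snapshots grows like $\ell^k$ for $\ell$ classes, and reducing it is the first open question in their paper.

Consider crowd workers who identify birds in photographs, with thousands of possible species. Take a level set on which the average label distribution is uniform. In one scenario, every photograph is hopelessly blurred and the workers guess. In another, each photograph narrows the choice to its own short list, and the model has failed to tell the photographs apart. The uncertainty is aleatoric in the first scenario and mostly epistemic in the second.

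The empirical distribution does badly even in the first scenario, because a new snapshot looks nothing like the old ones. Yet there is little to learn there, since the labels are independent. This suggests the following question.

> *How much of the $\ell^k$ cost of $k$th-order calibration is unavoidable, and which kind of uncertainty is responsible for it?*

We answer it with matching lower and upper bounds.

1. We show that the bound of [AGG+24] is optimal in the worst case for fixed $k$ and small $\epsilon$. For larger errors, the optimal exponent of $\ell$ falls in integer steps (Corollary 3.3).
2. We show that the exponential part of the cost is governed by the epistemic uncertainty of the level set, and we find the leading constant in the exponent (Theorem 1.1). With bounded epistemic uncertainty, the cost is linear in $\ell$ for every $k$.
3. For fixed $k$, under a pointwise bound on epistemic uncertainty, we determine the dependence on all remaining parameters up to constant factors (Theorem 1.2).

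### 1.1 Technical overview

A level set is described by its Bayes mixture $\pi$, a distribution over label distributions $p$. Let $\bar p$ be its mean. Its epistemic uncertainty, in nats, is
$$\mathrm{EU}(\pi)=\mathbb E_{p\sim\pi}\,\mathrm{KL}(p\,\|\,\bar p).$$
This is the value that a higher-order calibrated predictor reports [AGG+24, Theorem 1.2]. For a class $\mathcal C$ of mixtures, let $N_k(\mathcal C,\epsilon)$ be the number of $k$-snapshots needed to guarantee expected $k$th-order calibration error at most $\epsilon$. The error is a Wasserstein distance with values in $[0,2]$, defined in Section 2.

Put $L=\ln(\ell/k)$. For $0<I<L$, let $\mathcal E_I$ be the class of mixtures with $\mathrm{EU}(\pi)\le I$. Let $\mathcal E_L$ be the class of all mixtures. Define
$$\rho=\max_{0\le z\le L}\ z\Big(1-\frac{\epsilon z}{2I}\Big)=
\begin{cases}\dfrac{I}{2\epsilon}, & I\le \epsilon L,\\[2mm] L\Big(1-\dfrac{\epsilon L}{2I}\Big), & \epsilon L\le I\le L.\end{cases}\tag{1.1}$$

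**Theorem 1.1 (Sample complexity under bounded epistemic uncertainty).** *Let $0<I\le L$ and $e^{-k}\le\epsilon\le1$, and suppose $\rho\ge100$. Then*
$$N_k(\mathcal E_I,\epsilon)=\ell\cdot\exp\big(k\rho\pm O(\rho+k\ln\rho)\big),$$
*where the implied constant is absolute.*

The relative error in the exponent is $O(1/k+\ln\rho/\rho)$. To leading order, each additional label in the snapshot therefore multiplies the cost by $e^{I/(2\epsilon)}$ when $I\le\epsilon L$, and by $(\ell/k)^{1-\epsilon/2}$ when nothing is assumed. The empirical distribution pays the second price even when the epistemic uncertainty is zero (Proposition 3.1).

For small $k$, such as the pair predictors of [JTDM24], we prove a finer result. Call $\pi$ *$K$-bounded* if there is a distribution $q$ such that $p\le Kq$ coordinatewise for $\pi$-almost every $p$. Let $\mathcal B_K$ be the class of these mixtures; the learner is not told $q$. The least valid $\ln K$ is the order-infinity analogue of mutual information, known as maximal leakage [IWK20], and it is at least $\mathrm{EU}(\pi)$. Every mixture is $\ell$-bounded.

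**Theorem 1.2 (Exact rate for a fixed snapshot size).** *For every $k\ge2$ there is $\epsilon_k>0$ such that, for all $\ell\ge8k$, $2\le K\le\ell$ and $0<\epsilon\le\epsilon_k$,*
$$N_k(\mathcal B_K,\epsilon)=\Theta_k\left(\min\left\{\frac{\ell^k}{\epsilon^2},\ \frac{\ell\,K^{k-1}\ln K}{\epsilon^4}\right\}\right).$$

**Lower bounds.** For Theorem 1.1 we place all the epistemic uncertainty on a fraction of the instances, which receive random short lists of labels. Optimizing that fraction gives (1.1). The factors $\ln K$ and $\epsilon^{-4}$ in Theorem 1.2 need a different construction. There, $k-1$ groups of labels describe a sparse rank-one tensor, and the last group reports unknown locality-sensitive hashes of it.

**Upper bounds.** For Theorem 1.1 we charge each label for the information it carries about $p$, and keep the cheapest labels of a snapshot up to a budget. The distribution of the kept labels has a short description. The learner cannot see which labels are cheap, and standard hypothesis selection would lose a constant factor in $\epsilon$, and hence in the exponent. We instead learn one snapshot distribution that contains *every* simple distribution of partial snapshots contained in the true one. For Theorem 1.2 we approximate the snapshot distribution by a sum of sparse random boxes.

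### 1.2 Related work

**Higher-order calibration.** Second-order calibration is due to [JTDM24] and the general notion to [AGG+24]. To our knowledge, Theorem 3.6 of the latter is the best previous bound for achieving it with general mixtures and large label spaces, and no matching lower bound was known. Ciosek et al. [CRGF26] obtain minimax rates for the second-order calibration error of perturbed predictors with binary labels. Gopalan, Hu and Rothblum [GHR24] prove exponential lower bounds for auditing multiclass calibration, which is a different task from achieving it on a given level set.

**Mixture learning.** The works [RSS14, LRSS15] learn $\pi$ itself when it has few components or lies in a low-dimensional subspace, and [TKV17, VKVK19] treat binary labels. For pairs of labels, sample sizes linear in $\ell$ are known under a rank constraint [HKKV18, JO20]. Our classes contain mixtures of full rank. The closest analogue we know of the $\epsilon^{-4}$ rate is in max-norm matrix completion [CZ16], which resembles the case $k=2$, $K=O(1)$. General Wasserstein lower bounds [SP18] allow arbitrary distributions on the sample space, whereas our labels must be conditionally i.i.d.

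**Techniques.** Approximating a mixture by sampled components is the soft-covering argument of [Wyn75, HV93]. Lemma 3.5 adapts an idea from [BKM19], which matches the distances to all hypotheses at once, and uses boosting as in [TTV09]. Hashing by the largest Gaussian projection appears in [FJ97] and, in a variant, in [AIL+15]. The use of hypercontractivity to bound hash collisions follows [MNP07].

## 2 Formal setup and notation

**Notation.** The label space $\mathcal Y$ has $\ell$ elements. A *$k$-snapshot* is a multiset $s$ of $k$ labels. Sizes, intersections and inclusions of multisets count multiplicity. The distance between two snapshots is the $\ell_1$ distance between their normalized histograms, which equals
$$2\big(1-|s\cap s'|/k\big).$$
We write $W_1$ for the associated Wasserstein distance. Distinct snapshots are at distance between $2/k$ and $2$, so distributions $\nu,\nu'$ on snapshots satisfy
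$$\|\nu-\nu'\|_1/k\le W_1(\nu,\nu')\le\|\nu-\nu'\|_1.\tag{2.1}$$
We also use the standard identity, valid for every distribution $q$,
$$\mathbb E_{p\sim\pi}\mathrm{KL}(p\|q)=\mathrm{EU}(\pi)+\mathrm{KL}(\bar p\|q).\tag{2.2}$$

**Learning setup.** Each instance $x$ has a true label distribution $f^*(x)$. Fix one class of a partition of the instances, and let $\pi$ be the law of $f^*(x)$ on that class. Its projection $P=\mathrm{proj}_k\pi$ is the law of the snapshot obtained by drawing $p\sim\pi$ and then $k$ independent labels from $p$. Following [AGG+24, Definition 3.3], a prediction $\nu$ has $k$th-order calibration error $W_1(\nu,P)$.

A learner maps $N$ independent snapshots from $P$ to a prediction $\nu$. It may be randomized, and $\nu$ may be any distribution on snapshots. We define $N_k(\mathcal C,\epsilon)$ as the least $N$ for which some learner has $\mathbb E\,W_1(\nu,P)\le\epsilon$ for every $\pi\in\mathcal C$.

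**Remark 2.1.** Letting the learner choose the partition does not avoid our lower bounds. Let $x$ be uniform on a large finite set, and draw the values $f^*(x)$ independently from a hard mixture $\pi$. As the set grows, no instance is sampled twice, so the instances carry no information about $\pi$. The projection of the overall Bayes mixture tends to $P$. By convexity of $W_1$, any predictor with error $\epsilon$ on some partition has an average prediction within $\epsilon$ of that projection.

## 3 Calibration under bounded epistemic uncertainty

### 3.1 Lower bounds

We begin with the first scenario of the introduction, which is hard only for particular learners.

**Proposition 3.1 (Cost of the empirical distribution).** *Let $k\ge2$, $0<\epsilon\le1$ and $j=\lfloor k(1-\epsilon/2)\rfloor$. Let $\pi$ be the point mass at the uniform distribution, so that $\mathrm{EU}(\pi)=0$. If $\nu$ is supported on $N$ snapshots and $W_1(\nu,P)\le\epsilon$, then $N\ge(\ell/k)^j/(k2^k)$.*

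*Proof.* A draw from $P$ shares at least $j$ labels with a given snapshot with probability at most $2^k(k/\ell)^j$. So, except with probability $a=N2^k(k/\ell)^j$, its distance from the support of $\nu$ is at least $2(1-(j-1)/k)\ge\epsilon+2/k$. Hence $\epsilon\ge(\epsilon+2/k)(1-a)$. Since $\epsilon+2/k\le2$, this gives $a\ge1/k$. ∎

The second scenario is hard for all learners.

**Lemma 3.2 (Random short lists).** *Let $K,m,M,j$ be positive integers with $mK\le\ell$ and $j\le k$, and let $0<w\le1$. For every learner using $N$ snapshots there is a mixture with $\mathrm{EU}(\pi)\le w\ln K$ on which*
$$\mathbb E\,W_1(\nu,P)\ \ge\ 2w\Big(1-\frac{j-1}{k}-\frac{k}{2m}-\frac{Nk}{Mm}\Big)-\frac{2^{k+1}M}{K^j}.$$

*Proof.* Arrange $mK$ labels in $m$ blocks of size $K$. Form $M$ lists, each choosing one label from every block, with all choices independent and uniform. The mixture gives weight $w/M$ to the uniform distribution on each list, and weight $1-w$ to the uniform distribution $q$ on all $mK$ labels. By (2.2), $\mathrm{EU}(\pi)\le w\ln K$.

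Tell the learner which component produced each snapshot. It then sees at most $Nk$ of the $Mm$ list entries. Given what it sees, the other entries remain independent and uniform. Let $U_i$ be the set of unseen entries of list $i$, and let $n_i(s)$ be the number of distinct elements of $U_i$ that occur in $s$. Define
$$F(s)=\frac2k\max_i\big(n_i(s)-(j-1)\big)_+\in[0,2].$$
Replacing one label changes $F$ by at most $2/k$. Thus $F$ is 1-Lipschitz, and $W_1(\nu,P)\ge\mathbb E_PF-\mathbb E_\nu F$.

For a fixed $s$, the conditional probability that $F(s)>0$ is at most $M\binom kjK^{-j}$. Therefore the expectation of $\mathbb E_\nu F$ is at most $2^{k+1}MK^{-j}$.

Now draw a fresh snapshot from a uniformly random list $i$. In expectation, at most $k\cdot Nk/(Mm)$ of its labels are seen entries, and at most $k^2/(2m)$ pairs of its labels coincide. So $\mathbb E\,n_i(s)\ge k-Nk^2/(Mm)-k^2/(2m)$. Since $F\ge0$ and the lists have total weight $w$, this bounds $\mathbb E_PF$ from below by the first term in the statement. The inequality thus holds on average over the lists, and hence for some choice of them. ∎

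**Corollary 3.3 (Worst-case exponent of $\ell$).** *Fix $k$ and $\epsilon\in(0,2)$ such that $k\epsilon/2$ is not an integer, and let $j=\lceil k(1-\epsilon/2)\rceil$. As $\ell\to\infty$, the sample complexity over all mixtures is $\Theta_{k,\epsilon}(\ell^j)$.*

*Proof.* We have $2(1-j/k)<\epsilon<2(1-(j-1)/k)$. For the lower bound, apply Lemma 3.2 with $w=1$, a large constant $m$, $K=\lfloor\ell/m\rfloor$ and $M=\lfloor cK^j\rfloor$ for a small constant $c$. The error then exceeds $\epsilon$ whenever $N\le M$.

For the upper bound, consider the law of $j$ labels chosen at random without replacement from a snapshot. The empirical distribution estimates this law with expected $\ell_1$ error at most $\sqrt{\ell^j/N}$. Coupling the $j$ chosen labels gives expected calibration error at most $2(1-j/k)+\sqrt{\ell^j/N}$. ∎

### 3.2 Achieving the optimal exponent

A *partial snapshot* is a multiset of at most $k$ labels. The first step is to discard about an $\epsilon/2$ fraction of the labels so that what remains has a simple distribution.

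**Lemma 3.4 (Simple partial snapshots).** *Let $0<I\le L$ and $\epsilon,\gamma\in(0,1]$, and put $b=(1+1/k)^3k\rho$. There is a family $\mathcal F$ of distributions on partial snapshots with*
$$\ln|\mathcal F|\le\ell\,\big\lceil e^{b+6k}/\gamma^2\big\rceil\,\ln\big(3k(b+2)/\gamma\big)$$
*such that for every $\pi\in\mathcal E_I$ there is a random pair $t\subseteq s$ with the following properties:*

- *$s\sim P$ and $2\,\mathbb E[1-|t|/k]\le\epsilon k/(k+1)$;*
- *the law of $t$ is within total variation distance $\gamma$ of a member of $\mathcal F$.*

For a distribution $Q$ on partial snapshots and a distribution $\nu$ on snapshots, let $h_Q(\nu)$ be the minimum of $\Pr[t\not\subseteq s]$ over couplings of $t\sim Q$ and $s\sim\nu$. It measures the failure of $\nu$ to contain $Q$. The max-flow min-cut theorem gives
$$h_Q(\nu)=\max_A\big(Q(A)-\nu(A^\uparrow)\big),\tag{3.1}$$
where $A$ ranges over sets of partial snapshots and $A^\uparrow$ is the set of snapshots containing a member of $A$. In particular, $h_Q(\nu)$ is convex in $\nu$ and 1-Lipschitz in $Q$ for total variation.

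**Lemma 3.5 (Simultaneous containment).** *Suppose we are given a finite family $\mathcal F$, numbers $B,\gamma>0$, and a possibly random initial prediction $\nu_1$ with $\mathbb E\,\mathrm{KL}(P\|\nu_1)\le B$. From $\lceil B/\gamma^2\rceil\lceil2\ln(2|\mathcal F|)/\gamma^2\rceil$ fresh snapshots we can compute $\nu$ with*
$$\mathbb E\max_{Q\in\mathcal F}\big(h_Q(\nu)-h_Q(P)\big)\le3\gamma.$$

If $P$ and $\nu$ both contain the law of $t$, they can be coupled through $t$, so the discarded labels are paid for only once. This gives the next bound, which does not require $k$ or $\rho$ to be large.

**Theorem 3.6 (Calibration with linear dependence on $\ell$).** *For $0<I\le L$ and $0<\epsilon\le1$,*
$$N_k(\mathcal E_I,\epsilon)\le\ell\cdot\exp\big(k\rho+O(k+\rho+\ln(1/\epsilon))\big).$$

Appendix A proves these three statements and then combines Theorem 3.6 with Lemma 3.2 to prove Theorem 1.1.

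## 4 Exact rates for a fixed snapshot size

In this section and Appendix B, $k\ge2$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

### 4.1 Upper bound

The empirical distribution has expected $\ell_1$ error at most $\sqrt{\ell^k/N}$, which gives the first term in Theorem 1.2. The second term comes from a covering bound.

**Lemma 4.1 (Covering by sparse boxes).** *For $K\ge2$ and $\gamma\in(0,1]$, there is a family $\mathcal F$ of distributions on snapshots with $\ln|\mathcal F|\le C\ell K^{k-1}\ln K/\gamma^2$ such that the projection of every $\pi\in\mathcal B_K$ is within $\ell_1$ distance $6\gamma$ of a member of $\mathcal F$.*

For any finite family $\mathcal F$, the minimum distance estimator [DL01, Chapters 6–7] satisfies
$$\mathbb E\|\nu-P\|_1\le3\min_{Q\in\mathcal F}\|Q-P\|_1+O\Big(\sqrt{\ln(2|\mathcal F|)/N}\Big).$$
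Taking $\gamma=\epsilon/36$ and using (2.1) proves the upper bound in Theorem 1.2.

### 4.2 Lower bound

Let $d=k-1$. Choose integers $r\ge2$ and $V,n\ge1$, and put
$$H=\lfloor2V^{1/k}\rfloor,\qquad D=(rV)^d,\qquad \alpha^2=\frac{\ln H}{r^d}.$$
Assume that $2drV+nH\le\ell$ and $\alpha\le1$.

**Labels and components.** We use $k$ disjoint groups of labels. Each of the first $d$ groups is a copy of the signed basis vectors $\pm e_i$ of $\mathbb R^{rV}$. It is split into $r$ blocks, each containing both signs of $V$ coordinates. The last group is $[n]\times[H]$, split into the $n$ blocks $\{j\}\times[H]$.

A component is specified by picking one label in every block. It generates a label by choosing a uniform group, then a uniform block in that group, and returning the picked label. Let $q$ choose a uniform group and then a uniform label in it. Since $H\le2V$, every component is at most $2Vq$. So all mixtures of these components lie in $\mathcal B_{2V}$.

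**The unknown mixture.** Let $g=(g_{j,h})_{j\in[n],h\in[H]}$ be independent standard Gaussian vectors in $\mathbb R^D$. Given $g$, a component of the mixture $\pi_g$ is drawn as follows.

1. In the first $d$ groups, make all picks independently and uniformly.
2. Let $u_a$ be $r^{-1/2}$ times the sum of the picks in group $a$. Form the unit vector $u=u_1\otimes\cdots\otimes u_d$.
3. In block $j$ of the last group, pick $(j,h_j(u))$, where $h_j(u)=\arg\max_h\langle g_{j,h},u\rangle$.

Let $P_g=\mathrm{proj}_k\pi_g$, $\pi_0=\mathbb E_g\pi_g$ and $P_0=\mathbb E_gP_g$.

Call a snapshot *transversal* if it has one label from each group. For a transversal $\omega$ with labels $\sigma_1e_{i_1},\dots,\sigma_de_{i_d},(j,h)$, define
$$Z_\omega=\frac{P_g(\omega)}{P_0(\omega)}-1,\qquad X_\omega=\sigma_1\cdots\sigma_d\;g_{j,h}(i_1,\dots,i_d).$$
The next lemma says that a snapshot carries only $O(\alpha^2)$ information about $g$, while each of the $nHD$ coordinates of $g$ has a relative effect of order $\alpha$ on its own transversals.

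**Lemma 4.2 (Information and signal).** *We have $\mathbb E_g\,\chi^2(P_g\|P_0)\le C\alpha^2$. For every transversal $\omega$,*
$$\mathbb E\,Z_\omega^2\le C\alpha^2\qquad\text{and}\qquad\mathbb E\,Z_\omega X_\omega\ge c\alpha.$$

**Lemma 4.3.** *For $0<\eta\le\alpha$, we have $N_k(\mathcal B_{2V},c\eta)\ge c\,nHD/\eta^2$.*

When there are enough labels, we take $V\approx K/2$, $r^d\approx\ln K/\epsilon^2$ and $nH\approx\ell$, which gives $\ell K^{k-1}\ln K/\epsilon^4$. Otherwise $rV$ reaches order $\ell$, which gives $\ell^k/\epsilon^2$. Appendix B proves the three lemmas and makes this choice precise.

## 5 Conclusion

The $\ell^k$ cost of $k$th-order calibration is necessary in the worst case, but the exponential factor is governed by epistemic uncertainty. A partition that separates instances well therefore also makes its remaining uncertainty much cheaper to calibrate.

Our upper bounds are statistical. The learners are given $I$ or $K$, and they search very large families. Theorem 1.1 also identifies only the leading term of the exponent. Natural next questions are (a) whether polynomial-time learners can achieve linear dependence on $\ell$, and (b) what the exact exponent is when $I/\epsilon$ stays bounded.

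## References

- [AGG+24] G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.
- [AIL+15] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. Practical and optimal LSH for angular distance. *NeurIPS*, 2015.
- [BKM19] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- [CRGF26] K. Ciosek, B. Rafiee, S. Ghiassian, N. Felicioni. The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.
- [CZ16] T. T. Cai, W.-X. Zhou. Matrix completion via max-norm constrained optimization. *Electronic Journal of Statistics*, 2016.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [FJ97] A. Frieze, M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 1997.
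- [GHR24] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. *COLT*, 2024.
- [HKKV18] Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.
- [HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.
- [IWK20] I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.
- [JO20] A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.
- [JTDM24] D. Johnson, D. Tarlow, D. Duvenaud, C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.
- [LRSS15] J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
- [MNP07] R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.
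- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [RSS14] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- [SP18] S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv preprint, 2018.
- [TKV17] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- [TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- [VKVK19] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- [Wyn75] A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## A Proofs from Section 3: Bounded epistemic uncertainty

The maximizer in (1.1) is $z=\min(I/\epsilon,L)$. For $\epsilon\le1$ and $I\le L$, it satisfies
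$$I\le z\qquad\text{and}\qquad z/2\le\rho\le z.\tag{A.1}$$

### A.1 Proof of Lemma 3.4

**Prices.** Put $q_y=\min(\bar p_y+1/\ell,\ 1/(2k))$, so that $\sum_yq_y\le2$. Given $p$, define the price $c_p(y)$ of label $y$ as the least integer $c\ge0$ such that
$$\min(p_y,1/k)\le e^{c+2}q_y.\tag{A.2}$$
If $c_p(y)\ge1$, then $\min(p_y,1/k)>e^{c_p(y)+1}q_y$. This rules out $q_y=1/(2k)$, so $q_y=\bar p_y+1/\ell$. In all cases, therefore,
$$c_p(y)\le L\qquad\text{and}\qquad c_p(y)\le\big(\ln(p_y/\bar p_y)-1\big)_+.$$
Apply the inequality $a(\ln a-1)_+\le a\ln a-a+1$ with $a=p_y/\bar p_y$, multiply by $\bar p_y$, and sum. This gives $\sum_yp_yc_p(y)\le\mathrm{KL}(p\|\bar p)$.

Draw $p\sim\pi$ and a snapshot $s$ from $p$. Let $\zeta$ be the average price of its labels. We have shown that $\zeta\le L$ and $\mathbb E\zeta\le\min(\mathrm{EU}(\pi),L)\le I$.

**Few labels are discarded.** Sort $s$ by increasing price, breaking ties by a fixed order on $\mathcal Y$. Let $t$ be the longest prefix of total price at most $b$. Put $\delta=1-|t|/k$ and $\lambda=(1+1/k)^2$, so that $b=(k+1)\lambda\rho$.

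If $\delta>0$, the cheapest $|t|+1$ labels cost more than $b$, and so $(|t|+1)\zeta>b$. Writing $\xi=\zeta/\lambda\in(0,L]$, we get
$$\delta<\Big(1+\frac1k\Big)\Big(1-\frac\rho\xi\Big)\le\Big(1+\frac1k\Big)\frac{\epsilon\xi}{2I},$$
where the last step is (1.1). The final bound also holds when $\delta=0$. Taking expectations gives $2\mathbb E\delta\le\epsilon k/(k+1)$.

**Few components suffice.** Let $R_p$ be the law of $t$ given $p$, and let $Q=\mathbb E_{p\sim\pi}R_p$. Fix a value of $t$, with multiplicities $t_y$. For it to be kept, its labels with $kp_y<1$ must occur in $s$. A union bound over their positions gives
$$R_p(t)\le\prod_y\min(1,kp_y)^{t_y}.$$
Whenever $R_p(t)>0$, the total price of $t$ is at most $b$. Hence (A.2) yields
$$R_p(t)\le e^{b+2k}\mu(t),\qquad\text{where }\mu(t)=\prod_y(kq_y)^{t_y}.$$
Since $kq_y\le1/2$, we have $\sum_t\mu(t)\le\prod_y(1-kq_y)^{-1}\le e^{4k}$.

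Draw $M=\lceil e^{b+6k}/\gamma^2\rceil$ independent components $p_1,\dots,p_M\sim\pi$. Bounding the variance at each $t$ and applying Cauchy–Schwarz,
$$\mathbb E\Big\|Q-\frac1M\sum_iR_{p_i}\Big\|_1\le\sum_t\sqrt{\frac{e^{b+2k}\mu(t)Q(t)}M}\le\sqrt{\frac{e^{b+6k}}M}\le\gamma.$$
So some choice of $M$ components has error at most $\gamma$.

**Counting.** The law $R_p$ is determined by $p$ and a vector of prices. Capping the prices at $\lfloor b\rfloor+1$ does not change $t$, so at most $(b+2)^\ell$ price vectors are needed. Keep the prices fixed, and round $p$ to an $\ell_1$ net of the simplex of radius $\gamma/k$ and size at most $(3k/\gamma)^\ell$. This changes $R_p$ by at most $\gamma$ in $\ell_1$.

Let $\mathcal F$ consist of all averages of $M$ laws, each specified by a net point and a capped price vector. This family does not depend on $\pi$ and has the stated size. It contains a member within $\ell_1$ distance $2\gamma$ of $Q$, which is total variation distance $\gamma$. ∎

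### A.2 Proof of Lemma 3.5

Run $T=\lceil B/\gamma^2\rceil$ rounds, each using $n=\lceil2\ln(2|\mathcal F|)/\gamma^2\rceil$ fresh snapshots. In round $i$, for every $Q\in\mathcal F$, choose a maximizer $A$ in (3.1) for $\nu_i$ and put $S_Q=A^\uparrow$. Then
$$h_Q(\nu_i)-h_Q(P)\le P(S_Q)-\nu_i(S_Q).$$
Let $\widehat P$ be the empirical distribution of this round's snapshots. Let $S_i$ maximize $\widehat P(S)-\nu_i(S)$ among the sets $S_Q$, and update
$$\nu_{i+1}\propto\nu_i\exp(\gamma\mathbf 1_{S_i}).$$

The sets $S_Q$ are fixed before the snapshots are drawn. Hoeffding's lemma and the standard maximal inequality therefore give $\mathbb E\max_Q|\widehat P(S_Q)-P(S_Q)|\le\sqrt{\ln(2|\mathcal F|)/(2n)}\le\gamma/2$. Hence
$$\mathbb E\max_Q\big(h_Q(\nu_i)-h_Q(P)\big)\le\mathbb E\big[P(S_i)-\nu_i(S_i)\big]+\gamma.$$
Hoeffding's lemma also gives
$$\mathrm{KL}(P\|\nu_i)-\mathrm{KL}(P\|\nu_{i+1})\ge\gamma\big(P(S_i)-\nu_i(S_i)\big)-\gamma^2/8.$$
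Summing over rounds shows that the average of $\mathbb E[P(S_i)-\nu_i(S_i)]$ is at most $B/(\gamma T)+\gamma/8\le2\gamma$. By convexity of each $h_Q$, the output $\nu=\frac1T\sum_{i=1}^T\nu_i$ satisfies the claim. ∎

### A.3 Proof of Theorem 3.6

Take one uniformly random label from each of $\ell$ snapshots, and let $n_y$ be the counts. Put $\hat q_y=(n_y+1)/(2\ell)$. The binomial bound $\mathbb E[\bar p_y/(n_y+1)]\le1/(\ell+1)$ and Jensen's inequality give $\mathbb E\,\mathrm{KL}(\bar p\|\hat q)\le\ln2$.

Let $\nu_1$ be the law of $k$ independent labels from $\hat q$. Every $\pi\in\mathcal E_I$ has $\mathrm{EU}(\pi)\le I+\ln k$; when $I=L$, this is the bound $\mathrm{EU}(\pi)\le\ln\ell$. By convexity of relative entropy and (2.2),
$$\mathbb E\,\mathrm{KL}(P\|\nu_1)\le B:=k(I+\ln k+1).$$

Set $\gamma=\epsilon/(10(k+1))$, and apply Lemma 3.5 to the family of Lemma 3.4. Let $Q$ be the law of $t$, and let $Q'\in\mathcal F$ approximate it. Since $h_Q(P)=0$,
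$$\mathbb E\,h_Q(\nu)\le\mathbb E\,h_{Q'}(\nu)+\gamma\le h_{Q'}(P)+4\gamma\le5\gamma.$$
Glue the pair $(s,t)$ to a coupling of $t$ and $s'\sim\nu$ that attains $h_Q(\nu)$. When $t\subseteq s'$, the distance between $s$ and $s'$ is at most $2(1-|t|/k)$. Otherwise it is at most 2. Hence
$$\mathbb E\,W_1(\nu,P)\le\frac{\epsilon k}{k+1}+10\gamma=\epsilon.$$

By (A.1), $I\le2\rho$. The total number $N$ of snapshots therefore satisfies
$$\ln(N/\ell)\le b+6k+O\big(\ln(k(\rho+2)/\epsilon)\big).$$
Since $b=k\rho+O(\rho)$, the theorem follows. ∎

### A.4 Proof of Theorem 1.1

The upper bound follows from Theorem 3.6, because $\ln(1/\epsilon)\le k$.

For the lower bound, note that $z\ge\rho\ge100$. Apply Lemma 3.2 with
$$w=\frac Iz,\quad K=\Big\lfloor\frac{e^z}{2z}\Big\rfloor,\quad m=\Big\lfloor\frac\ell K\Big\rfloor,\quad j=1+\Big\lfloor\frac{k(\rho-4)}z\Big\rfloor,\quad M=\Big\lfloor\frac{wK^j}{2^kz}\Big\rfloor.$$
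These choices have the following properties.

- We have $e^{-k}\le\epsilon\le w\le1$ and $w\ln K\le I$, so the hard mixture lies in $\mathcal E_I$.
- Since $\ell\ge ke^z$, we have $m\ge\ell/(2K)\ge kz$.
- By (A.1), $k/4\le j\le k$. Also $\ln K\ge z-\ln(4z)\ge z/2$. Thus $K^j\ge e^{kz/8}\ge(2e)^kz$, and so $M\ge1$.

Since $\rho/z=1-\epsilon/(2w)$, we have $1-(j-1)/k\ge\epsilon/(2w)+4/z$. If $N\le Mm/(kz)$, Lemma 3.2 gives expected error at least
$$2w\Big(\frac\epsilon{2w}+\frac4z-\frac1z-\frac1z\Big)-\frac{2w}z>\epsilon.$$
It follows that
$$N_k(\mathcal E_I,\epsilon)>\frac{Mm}{kz}\ge\frac{w\,\ell\,K^{j-1}}{4k\,2^kz^2}.$$
Finally, $(j-1)\ln K\ge k(\rho-4)-z-k\ln(4z)$. Using $w\ge e^{-k}$ and $z\le2\rho$, we conclude that $\ln(N_k/\ell)\ge k\rho-O(\rho+k\ln\rho)$. ∎

## B Proofs from Section 4: Fixed snapshot size

### B.1 Proof of Lemma 4.1

We work with ordered tuples, since forgetting the order cannot increase $\ell_1$ distance. The target is $T=\mathbb E_{p\sim\pi}\,p^{\otimes k}$.

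Suppose $p\le Kq^0$ almost surely, and put $q_y=(\lfloor\ell(q^0_y+\bar p_y)\rfloor+1)/\ell$. Then $p\le Kq$, $\bar p\le q$ and $\sum_yq_y\le3$. There are at most $\binom{3\ell}{\ell}\le8^\ell$ possible vectors $q$.

Draw $p\sim\pi$. Given $p$, draw independent sets $A_1,\dots,A_k$, each containing $y$ with probability $p_y/(Kq_y)$. Define the random box
$$R(y_1,\dots,y_k)=\prod_{i=1}^kKq_{y_i}\mathbf 1[y_i\in A_i].$$
Pointwise, $\mathbb ER=T$ and $\mathbb ER^2=K^kq^{\otimes k}T$. By Cauchy–Schwarz, the average of $M=\lceil(3K)^k/\gamma^2\rceil$ independent boxes has expected $\ell_1$ distance at most $\sqrt{(3K)^k/M}\le\gamma$ from $T$.

Also, $\mathbb E|A_i|=\sum_y\bar p_y/(Kq_y)\le\ell/K$. By Markov's inequality, some outcome has error at most $3\gamma$ while its $kM$ sets have total size at most $3kM\ell/K$. These sets are encoded by a binary string of length $kM\ell$ in which at most a $3/K$ fraction of the bits are ones. For $K\ge2$, the number of such strings is at most
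$$\exp\big(O(kM\ell\ln K/K)\big)\le\exp\big(C\ell K^{k-1}\ln K/\gamma^2\big).$$
The factor $8^\ell$ is absorbed into this bound. Replacing each resulting measure by a nearest probability distribution at most doubles its distance from $T$. ∎

### B.2 Proof of Lemma 4.2

**Collision probabilities.** Let $\kappa(\tau)$ be the probability that two $\tau$-correlated standard Gaussian vectors in $\mathbb R^H$ have the same argmax. We use two standard facts about the probability that both vectors lie in a set of Gaussian measure $a$ [OD14, Chapters 9 and 11].

- By the Hermite expansion, it is a power series in $\tau\in[-1,1]$ with nonnegative coefficients summing to $a$.
- By hypercontractivity, it is at most $a^{2/(1+\tau)}$ for $\tau\in[0,1]$.

Apply these to the $H$ argmax regions, each of measure $1/H$. For $1\le m\le k$, the function $\Phi=(H\kappa)^m$ is then a power series with nonnegative coefficients summing to $H^m$, and
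$$\Phi(\tau)\le H^{2k\tau}\qquad(0\le\tau\le1).\tag{B.1}$$
For $|\tau|\le1$, $0\le\tau_0\le1/2$ and every integer $v\ge2$,
$$\tau^v-\tau_0^v-v\tau_0^{v-1}(\tau-\tau_0)=(\tau-\tau_0)^2\sum_{i=0}^{v-2}(i+1)\tau_0^i\tau^{v-2-i}\le4(\tau-\tau_0)^2.$$
So a random $\tau\in[-1,1]$ with mean $\tau_0\in[0,1/2]$ satisfies
$$\mathbb E\,\Phi(\tau)\le\Phi(\tau_0)+4H^k\operatorname{Var}(\tau).\tag{B.2}$$

**The $\chi^2$ bound.** By data processing, it suffices to treat ordered snapshots. Condition on the group and block of each label, and on the values of the labels in the first $d$ groups. The law of this information does not depend on $g$.

Suppose that $n_a$ distinct blocks of group $a\le d$ occur, along with $m$ distinct blocks of the last group. If $m=0$, the conditional $\chi^2$ divergence is zero, so assume $m\ge1$. What remains of the snapshot is $m$ hash values, which are uniform on $[H]^m$ under $P_0$.

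Let $u,u'$ be independent copies of the tensor, conditioned on the revealed picks, and put $\tau=\langle u,u'\rangle$. One plus the conditional $\chi^2$ divergence equals $H^m$ times the probability that $u$ and $u'$ agree on all $m$ hashes. Its expectation over $g$ is therefore $\mathbb E\,\Phi(\tau)$.

We have $\tau=\prod_a\langle u_a,u_a'\rangle$, with independent factors. A revealed block contributes $1/r$ to its factor. Any other block contributes an independent term with mean zero and variance $1/(r^2V)$. So factor $a$ has mean $n_a/r$ and variance at most $1/(rV)$.

Since $m\ge1$, we have $\sum_an_a\le d$, and hence $\prod_an_a\in\{0,1\}$. Thus $\tau_0=\mathbb E\tau\in\{0,r^{-d}\}$. Moreover,
$$\operatorname{Var}(\tau)\le\prod_a\Big(\frac{n_a^2}{r^2}+\frac1{rV}\Big)-\prod_a\frac{n_a^2}{r^2}\le\frac C{Vr^d},$$
because each remaining term of the expansion has a factor $1/(rV)$, and its other factors are at most $k^2/r$.

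Now use (B.1) and (B.2), together with $H\ge2$, $H^k\le2^kV$ and $\alpha\le1$:
$$\mathbb E\,\Phi(\tau)-1\le e^{2k\alpha^2}-1+Cr^{-d}\le C\alpha^2.\tag{B.3}$$
Averaging over the conditioning proves the first claim.

**Transversals.** For a transversal $\omega$,
$$Z_\omega=H\Pr_u\big[h_j(u)=h\ \big|\ \text{the first $d$ labels of $\omega$ are picked}\big]-1.$$
This has mean zero over $g$, and its law is the same for every $h$. So $\mathbb EZ_\omega^2$ equals the left side of (B.3) with $m=1$ and all $n_a=1$. This proves the second claim.

Fix any $u$ consistent with these picks. Its coordinate $(i_1,\dots,i_d)$ equals $\sigma_1\cdots\sigma_d\,r^{-d/2}$. The variables $G_{h'}=\langle g_{j,h'},u\rangle$ are independent standard Gaussians. The difference $X_\omega-r^{-d/2}G_h$ is centered and uncorrelated with all of them, and hence independent of them. Therefore
$$\mathbb E\,Z_\omega X_\omega=Hr^{-d/2}\,\mathbb E\big[G_h\mathbf 1\{G_h\text{ is largest}\}\big]=r^{-d/2}\,\mathbb E\max_{h'}G_{h'}\ge c\,r^{-d/2}\sqrt{\ln H}=c\alpha.\qquad∎$$

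### B.3 Proof of Lemma 4.3

Put $\theta=\eta/\alpha$. Draw $g$, and give the learner $N$ snapshots from the mixture $(1-\theta)\pi_0+\theta\pi_g\in\mathcal B_{2V}$. Its projection is $P=P_0+\theta(P_g-P_0)$. Let $\mathcal S$ denote the snapshots together with the learner's randomness, and write $\mathrm{MI}$ for mutual information. By Lemma 4.2,
$$\mathrm{MI}(g;\mathcal S)\le N\,\mathbb E_g\mathrm{KL}(P\|P_0)\le N\theta^2\,\mathbb E_g\chi^2(P_g\|P_0)\le CN\eta^2.$$
The $nHD$ coordinates of $g$ are independent, so their individual mutual informations with $\mathcal S$ sum to at most this. Each coordinate equals $\pm X_\omega$ for exactly $2^d$ transversals. Averaging over transversals gives
$$\operatorname{avg}_\omega\mathrm{MI}(X_\omega;\mathcal S)\le\frac{CN\eta^2}{nHD}.\tag{B.4}$$

Let $Y_\omega$ be $X_\omega$ clipped to $[-B,B]$. By Lemma 4.2 and Cauchy–Schwarz, we can choose $B$, depending only on $k$, so that $\mathbb EZ_\omega Y_\omega\ge c\alpha$. Put $\bar Y_\omega=\mathbb E[Y_\omega\mid\mathcal S]$. Since $\mathbb EY_\omega=0$, Pinsker's inequality gives $\mathbb E\bar Y_\omega^2\le2B^2\,\mathrm{MI}(X_\omega;\mathcal S)$.

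Write the learner's prediction as $\nu(\omega)=P_0(\omega)(1+\theta\widehat Z_\omega)$. The variable $\widehat Z_\omega$ is a bounded function of $\mathcal S$, so it is orthogonal to $Y_\omega-\bar Y_\omega$. Hence
$$\begin{aligned}2B\,\mathbb E|Z_\omega-\widehat Z_\omega|&\ge\mathbb E\big[(Z_\omega-\widehat Z_\omega)(Y_\omega-\bar Y_\omega)\big]\\&=\mathbb EZ_\omega Y_\omega-\mathbb EZ_\omega\bar Y_\omega\\&\ge c\alpha-C\alpha\sqrt{\mathrm{MI}(X_\omega;\mathcal S)}.\end{aligned}$$
If $N$ is at most a sufficiently small constant times $nHD/\eta^2$, then (B.4) and concavity of the square root give $\operatorname{avg}_\omega\mathbb E|Z_\omega-\widehat Z_\omega|\ge c\alpha$.

Under $P_0$, the transversals are equally likely and have total probability $k!/k^k$. By (2.1),
$$\mathbb E\,W_1(\nu,P)\ge\frac1k\cdot\frac{k!}{k^k}\cdot\theta\,c\alpha\ge c'\eta$$
for a constant $c'>0$ depending only on $k$. Some value of $g$ attains at least this average, which proves the lemma. ∎

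### B.4 Proof of Theorem 1.2

The upper bound was proved in Section 4.1. For the lower bound, let $\eta=\epsilon/c$, with $c$ from Lemma 4.3. For each $V$, with $H=\lfloor2V^{1/k}\rfloor$, define
$$r_-(V)=\max\big(2,\lceil(\ln H)^{1/d}\rceil\big),\qquad r_+(V)=\big\lfloor(\ln H/\eta^2)^{1/d}\big\rfloor.$$
If $\epsilon_k$ is small enough, then $r_-(V)\le r_+(V)$ for all $V$. Every $r$ in this range gives $\eta\le\alpha\le1$.

Take the largest $V\le K/2$ with $Vr_-(V)\le\ell/(4d)$. It exists because $V=1$ qualifies. Then take the largest $r\le r_+(V)$ with $rV\le\ell/(4d)$, and put $n=\lfloor\ell/(2H)\rfloor$. We have $2drV+nH\le\ell$. Since $H\le2V\le rV\le\ell/4$, we also have $nH\ge\ell/4$.

If $V=\lfloor K/2\rfloor$ and $r=r_+(V)$, then $D=(rV)^d\ge cK^d\ln K/\epsilon^2$. Otherwise, either $(V+1)\,r_-(V+1)$ or $(r+1)V$ exceeds $\ell/(4d)$. Both quantities are at most $CrV$, so $D\ge c\ell^d$. In all cases, Lemma 4.3 gives
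$$N_k(\mathcal B_K,\epsilon)\ge\frac{c\,\ell}{\epsilon^2}\min\Big\{\ell^{k-1},\ \frac{K^{k-1}\ln K}{\epsilon^2}\Big\}.\qquad∎$$
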